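# On the Critical Dwell Time of Excitable Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how sparse a synaptic impulse train must be to guarantee contraction of a conductance-based neuron with one fast and one slow gate, as the time-scale ratio $\varepsilon$ tends to zero. We assume monotone gating, an N-shaped nullcline with a stable rest state, and a synapse whose impulses fire the neuron at rest but fail early in recovery. The critical dead time has the order $1/\varepsilon$ of the refractory period. With an integer chatter bound $N\ge2$, the critical average dwell time is instead $(1-1/N+o(1))K/\varepsilon^2$, for an explicit $K>0$. At any fixed fraction of this value, finely timed periodic bursts sustain two different spike patterns forever.

## I. Introduction

A neuron is reliable when repeated presentations of a stimulus produce the same spikes [2]. Cecconi, Bin, Marconi and Sepulchre [1] explain reliability by contraction. If unforced trajectories approach each other like $ke^{-\lambda t}$, they prove that contraction survives every impulse train whose average dwell time [3] exceeds $\ln k/\lambda$. In their interpretation, the neuron needs time to come back near rest between events. One might therefore expect a few refractory periods to suffice. For relaxation-type neurons, we show that this is right for trains with a dead time, and wrong by an unbounded factor once impulses may come in pairs.

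Earlier results give sufficient conditions or concern particular inputs. Bin, Cecconi and Marconi [4] certify contraction of the FitzHugh–Nagumo model from residence times. Ambrosio and Mintchev [5] prove local stability of its response to well-spaced periodic kicks, and their singular-limit argument compares trajectories by a time shift, as we do. Phase locking and bistability under periodic stimulation are analyzed in [6], [7]. Della Rossa and Tanwani [8] give a switched linear system that is stable under a minimum dwell time but unstable under the same average dwell time. The interpretation of thresholds as canards, and the exponential sensitivity of canards, are classical [9]–[11]. The resulting steep phase resetting is computed in [12]. To our knowledge, the critical average dwell time of a relaxation neuron has not been determined, even in order of magnitude.

We consider the model of [1] with one fast gate and one slow gate of rate $\varepsilon$, under three qualitative assumptions stated in Section II. For every such neuron we find the critical average dwell time as $\varepsilon\to0$, including its leading constant for each chatter bound of at least two. The bound of [1] then has the correct order $\varepsilon^{-2}$, and we identify the constant factor by which it can be improved. For periodic trains and trains with a dead time, we improve it to order $\varepsilon^{-1}$.

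The lower bound comes from finely timed bursts. An impulse arriving exactly at the end of the refractory period amplifies timing differences by $e^{c/\varepsilon}$, whereas rest erases them only at a rate of order $\varepsilon$. We show that these gains multiply within a burst, and that their sign makes the neuron repeat its previous response. The neuron thus keeps one bit through silences lasting of order $1/\varepsilon$ refractory periods.

## II. Modeling Slow–Fast Excitable Systems

Between impulses, and with unit capacitance, the neuron obeys

$$
\begin{aligned}
\dot s&=-\alpha s, & \dot m&=a(m,v):=\frac{\mu_m(v)-m}{\tau_m(v)},\\
\dot v&=f(m,v,w)-\bar g_s s(v-E_s),\qquad & \dot w&=\varepsilon g(v,w):=\varepsilon\frac{\mu_w(v)-w}{\tau_w(v)},
\end{aligned}\tag{1}
$$

where

$$f=-\bar g_L(v-E_L)-\bar g_{\rm Na}\varphi_{\rm Na}(m,w)(v-E_{\rm Na})-\bar g_{\rm K}\varphi_{\rm K}(w)(v-E_{\rm K}).$$

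An impulse applies the map $J$ that replaces $s$ by $1-(1-s)e^{-\beta}$. All functions are smooth. The conductances, the time constants, $\alpha$ and $\beta$ are positive. The $\mu$'s take values in $(0,1)$, the $\varphi$'s take values in $[0,1]$, and $E_L,E_s\in[E_{\rm K},E_{\rm Na}]$. This is the model of [1] with the structure of the three-variable Morris–Lecar equations [13].

Write $x=(m,v)$, $y=(s,x)$ and $z=(y,w)$. Let $F$ and $\Phi_t$ be the vector field and the flow of (1). The box $\mathcal Z$ given by $s,m,w\in[0,1]$ and $v\in[E_{\rm K},E_{\rm Na}]$ is forward invariant [1, Lemma 1]. We call $\sigma=\varepsilon t$ the *slow time*, and call (1) with $\varepsilon=0$ the *frozen system* at *level* $w$. The partial derivatives $a_m$, $f_v$ and $g_w$ are negative.

**Assumption 1 (Monotone gating).** In the interior of $\mathcal Z$, we have $a_v>0$, $g_v>0$, $f_m>0$ and $f_w<0$.

**Assumption 2 (N-shaped nullcline).** There are $0<w_-<w_+<1$ such that the zeros of $I(v,w)=f(\mu_m(v),v,w)$ form three continuous graphs with values in $(E_{\rm K},E_{\rm Na})$: a lower branch $v_-$ on $[w_-,1]$, a middle branch $v_0$ on $[w_-,w_+]$, and an upper branch $v_+$ on $[0,w_+]$. They meet only at the knees $v_\pm(w_\pm)=v_0(w_\pm)$. Away from the knees, $I_v>0$ on the middle branch and $I_v<0$ on the others. With $g_i(w)=g(v_i(w),w)$, we have $g_0>0$, $g_+>0$, and $g_-(w^*)=0$ for some $w^*\in(w_-,w_+)$.

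It follows that $v_0$ is strictly increasing, that $v_\pm$ are strictly decreasing, and that $g_-'<0$. Put $x_i(w)=(\mu_m(v_i(w)),v_i(w))$ and $y_i=(0,x_i)$. The rest state is $z^*=(y_-(w^*),w^*)$.

The Jacobian of the $x$-equations at $x_i$ has negative trace and determinant $a_mI_v$. Away from the knees, the points $y_\pm$ are therefore hyperbolic sinks of the frozen system, and $y_0$ is a saddle with one positive eigenvalue $\rho(w)$. We say that an impulse *fires* at level $w$ if the frozen solution from $J(y_-(w),w)$ tends to $y_+(w)$, and that it *fails* if this solution tends to $y_-(w)$.

**Assumption 3 (Excitability and refractoriness).** An impulse fires at level $w^*$ and fails at some level in $(w^*,w_+)$.

These assumptions hold throughout. The Appendix ends with an example satisfying them.

**Lemma 1.** *(a) Every nonconstant frozen solution lying in $\mathcal Z$ for all $t\in\mathbb R$ joins two distinct equilibria. For $w\in(w_-,w_+)$ there are exactly two such orbits. One ascends from $y_0$ to $y_+$, the other descends from $y_0$ to $y_-$, and both are monotone in $m$ and $v$.*

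*(b) There is $w_c\in(w^*,w_+)$ such that an impulse fires on $(w_-,w_c)$ and fails on $(w_c,w_+)$. With $z_c=(y_-(w_c),w_c)$, the frozen solution from $Jz_c$ tends to $y_0(w_c)$.*

**Lemma 2 (Itineraries).** *Every sequence of unforced solutions with $\varepsilon\to0$ has a subsequence along which $w(\sigma/\varepsilon)\to W(\sigma)$ locally uniformly and the following holds. There are $0\le\sigma_1\le\sigma_2$, bounded by a constant of the model, such that*

$$y(\sigma/\varepsilon)\to y_i(W(\sigma)),\qquad W'=g_i(W),$$

*with $i=0$ on $(0,\sigma_1)$, $i=+$ on $(\sigma_1,\sigma_2)$, and $i=-$ on $(\sigma_2,\infty)$. The convergence is locally uniform on these intervals. If $\sigma_1<\sigma_2$, then $W(\sigma_2)=w_+$.*

All proofs are in the Appendix.

A *spike* is a passage along the upper branch, and a *canard* is a passage along the middle branch. A canard *exits* at level $W(\sigma_1)$, *upward* if $\sigma_1<\sigma_2$ and *downward* otherwise. The results involve the recovery rate and the refractory period, both in slow time,

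$$\nu=-g_-'(w^*),\qquad T_r=\int_{w^*}^{w_+}\frac{dw}{g_+}+\int_{w_c}^{w_+}\frac{dw}{|g_-|},$$

and the canard integrals

$$\mathcal A(w)=\int_{w_c}^{w}\frac{\rho}{g_0},\qquad \mathcal A_c=\mathcal A(w_+),\qquad \mathcal A_{\max}=\int_{w_-}^{w_+}\frac{\rho}{g_0}.$$

## III. Critical Dwell Times for Contraction

Under a given train, the system is *incrementally exponentially stable* (IES) if there are $k,\lambda>0$ such that any two solutions in $\mathcal Z$ satisfy $|z(t)-\tilde z(t)|\le ke^{-\lambda t}|z(0)-\tilde z(0)|$. Let $n(t_2,t_1)$ count the impulses in $(t_1,t_2]$. The average dwell-time constraint with chatter bound $N_0\ge1$ is

$$n(t_2,t_1)\le N_0+\frac{t_2-t_1}{\tau_a}\qquad\text{for all } t_2\ge t_1\ge0.\tag{2}$$

For $N_0=1$, it imposes a dead time $\tau_a$ between impulses.

**Definition 1.** The *critical dwell time* $\tau^*(N_0)$ is the infimum of the $\tau_a$ for which every train satisfying (2) gives an IES system. The *certified dwell time* $\tau_{\rm cert}$ is the infimum of $\ln k/\lambda$ over all IES constants of the unforced system.

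Theorem 2 of [1] says that $\tau^*(N_0)\le\tau_{\rm cert}$. We first evaluate this bound.

**Theorem 1 (Certified dwell time).** *Under Assumptions 1–3, the unforced system is IES for small $\varepsilon$, and*

$$\lim_{\varepsilon\to0}\varepsilon^2\tau_{\rm cert}=\mathcal A_{\max}/\nu.$$

In particular, the standing assumption of [1] holds for these neurons. Our main result is the following.

**Theorem 2 (Critical average dwell time).** *Under Assumptions 1–3, for every fixed $N_0\ge1$,*

$$\lim_{\varepsilon\to0}\varepsilon^2\tau^*(N_0)=\Big(1-\frac1{\lfloor N_0\rfloor}\Big)\frac{\mathcal A_c}{\nu}.$$

*Moreover, $\varepsilon^2\sup_{N_0}\tau^*(N_0)\to\mathcal A_c/\nu$.*

For $N_0\ge2$, the bound of [1] can thus be reduced asymptotically by the factor $(1-1/\lfloor N_0\rfloor)\mathcal A_c/\mathcal A_{\max}$, and no further. The factor has two sources. After a transient, an impulse cannot start a canard below level $w_c$. Also, the first impulse after a long silence cannot start a canard at all.

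For $N_0=1$ the limit vanishes, and the true order is smaller.

**Theorem 3 (Critical dead time).** *Under Assumptions 1–3, there is a constant $C_1$ such that, for small $\varepsilon$,*

$$(T_r-o(1))/\varepsilon\le\tau^*(1)\le C_1/\varepsilon.$$

**Corollary 1 (Periodic trains).** *Under the same assumptions and for small $\varepsilon$, the train $t_\ell=\ell T$ gives an IES system whenever $T>C_1/\varepsilon$.*

By Theorem 1, Corollary 1 of [1] requires $T$ of order $\varepsilon^{-2}$ for the same conclusion.

## IV. Loss of Event Reliability

The lower bounds follow from a failure of reliability that is visible in the spikes themselves.

**Theorem 4 (Bistability under sparse bursts).** *Let Assumptions 1–3 hold. Fix an integer $N\ge2$ and a level $w_e\in(w_c,w_+)$. There are nonempty open sets $U_+,U_-\subset\mathcal Z$, independent of $\varepsilon$, and for each small $\varepsilon$ a periodic train of bursts of $N$ impulses, with the following properties.*

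1. *The gaps within a burst have order $1/\varepsilon$, and the first is $(T_r+o(1))/\varepsilon$. The silence between bursts lasts $(N-1)\mathcal A(w_e)/(\nu\varepsilon^2)$.*
2. *In every burst, every solution from $U_+\cup U_-$ spikes after each of the first $N-1$ impulses.*
3. *After the last impulse of every burst, solutions from $U_+$ spike again and reach the voltage $v_+(w_e)-o(1)$. Solutions from $U_-$ satisfy $v\le v_0(w_e)+o(1)$ from any fixed positive slow time after this impulse until the next burst.*

*The errors tend to zero with $\varepsilon$, uniformly in the burst and the initial condition.*

Consider a readout that detects upward crossings of a fixed threshold between $v_0(w_e)$ and $v_+(w_e)$. In every period, it reports an event for trials from $U_+$ that is absent for trials from $U_-$. The voltage difference does not vanish with $\varepsilon$, so the disagreement is not caused by grazing the threshold.

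## V. Discussion

### A. Dead time vs average rate

A dead time of a fixed number of refractory periods guarantees contraction. An equally low average rate does not. For $N=2$, Theorem 4 gives a train with only $O(\varepsilon)$ impulses per refractory period on average, under which some trials spike twice as often as others. All these trials spend almost all their time exponentially close to rest. Returning near rest between bursts therefore secures neither spike times nor firing rates.

### B. Worst-case vs typical inputs

Condition (2) covers all trains in a class, so its threshold is a worst-case quantity. Our bursts are timed with exponential precision, although the initial conditions need no tuning. We make no claim that random trains of the same rate are unreliable.

## VI. Conclusions

For the neurons considered here, the critical dwell time changes from order $\varepsilon^{-1}$ to order $\varepsilon^{-2}$ when the chatter bound reaches two. Its leading constant is then set by the chatter bound, the expansion along the threshold canard, and the recovery rate. The analysis is asymptotic and uses a single slow gate. It does not cover the classical Hodgkin–Huxley model, which has two.

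## Appendix

Asymptotic claims are proved along an arbitrary sequence $\varepsilon\to0$, with the other data allowed to depend on $\varepsilon$. We pass to subsequences freely, which yields uniformity in those data. We write $A\asymp B$ if $A/B$ lies between positive constants independent of $\varepsilon$. Vector inequalities are componentwise. We use three standard tools.

- **Comparison [14].** For given $s(t)$ and $w(t)$, the $x$-equations are cooperative. Subsolutions starting below a solution stay below it, and supersolutions starting above it stay above it.
- **Tikhonov's theorem [15].** Suppose $z(t_\varepsilon)$ tends to a point in the frozen basin of a sink. Then the solution follows that branch, with limit dynamics $W'=g_i(W)$, until it approaches a knee. For each $\delta>0$, it is $\delta$-close to the branch after a time independent of $\varepsilon$.
- **Fenichel's theorem [16].** A compact arc of a branch without knees is $O(\varepsilon)$-close to a locally invariant curve $M\subset\{s=0\}$. For a lower arc with $z^*$ in its interior, $M$ is forward invariant. Each $z$ near a compact interior subarc then has a base point $\pi z\in M$ with
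$$|\Phi_tz-\Phi_t\pi z|\le Ce^{-\omega t}\operatorname{dist}(z,M)\quad\text{for } t\ge0,\tag{3}$$
where $C,\omega>0$ do not depend on $\varepsilon$.

### A. Limiting trajectories

**Proof of Lemma 1.** A solution lying in $\mathcal Z$ for all time has $s=0$. There the frozen system is planar, has finitely many equilibria, and has divergence $a_m+f_v<0$. Bendixson's criterion excludes closed orbits, homoclinic loops and heteroclinic cycles. The first claim follows from the Poincaré–Bendixson theorem.

For $w\in(w_-,w_+)$, a connecting orbit must leave the saddle. It does so along an eigenvector whose $m$ and $v$ components have the same sign. Its velocity solves a cooperative linear system and keeps that sign. This proves (a).

By (a), for $w\in(w_-,w_+)$ the frozen solution from $J(y_-(w),w)$ tends to a sink or to the saddle. The sets of firing levels and of failing levels are open and nonempty. By comparison, the limiting voltage is nonincreasing in $w$. Since $v_0$ is strictly increasing, at most one level leads to the saddle. By connectedness exactly one does, and monotonicity gives (b). ∎

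**Proof of Lemma 2.** The functions $w(\sigma/\varepsilon)$ are uniformly Lipschitz. Pass to a subsequence along which they converge and the graphs $\{(\varepsilon t,z(t))\}$ converge, in the Kuratowski sense, to a closed set $\mathcal G$. For $\sigma>0$, the slice $\mathcal G_\sigma$ is a nonempty compact invariant set of the frozen system at level $W(\sigma)$. If a slice contains a sink, Tikhonov's theorem determines the later slices until a knee is reached. On the lower branch $W$ moves toward $w^*$, so the knee is never reached.

Let $\sigma_1$ be the infimum of the times whose slices contain a sink. Define $\sigma_2$ likewise for lower sinks. For $0<\sigma<\sigma_1$, Lemma 1(a) shows that the slice is the single point $y_0(W(\sigma))$. Hence $W'=g_0(W)$ there.

Suppose a slice before $\sigma_2$ contains an upper sink. The upper branch is then followed until $W=w_+$, at a time $\sigma'\le\sigma_2$. If $\sigma'<\sigma_2$, then $\mathcal G_{\sigma'}$ is the knee alone. Nearby slices are close to the knee, where $g>0$, so $W>w_+$ just after $\sigma'$. At such levels the only equilibrium is a lower sink, which is a contradiction. Thus $\sigma'=\sigma_2$.

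Finally, $\sigma_2$ is bounded because $W'$ is bounded below by a positive constant before $\sigma_2$. ∎

Lemma 2 and time invariance give uniform attraction. For each $\delta>0$ there is $R$ such that, for small $\varepsilon$,

$$|\Phi_tz-z^*|\le\delta\qquad\text{for all } z\in\mathcal Z,\ t\ge R/\varepsilon.\tag{4}$$

We always take $R$ larger than the bound on $\sigma_2$.

**Lemma 3.** *Let $z=(s,x,w)$ be a limit of states of arbitrarily forced solutions at times $t_\varepsilon\to\infty$. If $w<w_c$, the frozen solution from $Jz$ tends to $y_+(w)$.*

*Proof.* Fix $w'$ with $\max(w,w_-)<w'<w_c$. An impulse fires at $w'$. Hence $E_s>v_0(w')$, since otherwise $x_0(w')$ would be a supersolution preventing this.

The frozen solution at level $w'$ with $s=0$ and $x(0)=(0,E_{\rm K})$ stays below $x_-(w')$ and tends to it. On any interval of fixed length ending at $t_\varepsilon$, it is a subsolution for the forced solution when $\varepsilon$ is small. Letting the length grow gives $x\ge x_-(w')$.

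Let $x(t)$ be the frozen solution from $Jz$, and let $x'(t)$ be the firing solution at level $w'$. The former has at least as large a value of $s$. So $x(t)\ge x'(t)$ as long as $v'\le E_s$. If $v'$ reaches $E_s$, then at the first such time $f(m',E_s,w')\ge0=f(x_0(w'),w')$. This forces $m'>\mu_m(v_0(w'))$. In either case, $x(t)>x_0(w')$ at some time.

At that time, $x(t)$ lies above a point of the ascending orbit at level $w'$ whose voltage is below $E_s$. This point is a constant subsolution. The only equilibrium at level $w$ above it is the sink $x_+(w)$, which must therefore be the limit. ∎

### B. Propagation of small differences

A *variation* is a solution of $\dot\xi=DF(z(t))\xi$. Write $\xi=(p,q)$, where $p=(p_s,p_m,p_v)$ and $q$ is the $w$-component. Then

$$\dot p=Bp+bq,\qquad \dot q=\varepsilon(g_vp_v+g_wq),\tag{5}$$

where $B$ is the Jacobian of the $y$-equations and $b=(0,0,f_w)$. The velocity $F(z(t))$ is itself a variation. The difference of two solutions solves (5) with coefficients averaged over the segment joining them.

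**Lemma 4.** *Let $z$ have an itinerary as in Lemma 2. Suppose $\dot\xi=A(t)\xi$ on $[t_1,t_2]\subset[0,R/\varepsilon]$, with $R$ fixed and $A(t)-DF(z(t))\to0$ uniformly. Then*

$$\varepsilon\ln\frac{|\xi(t_2)|}{|\xi(t_1)|}\le\int_{[\varepsilon t_1,\varepsilon t_2]\cap[0,\sigma_1]}\rho(W)\,d\sigma+o(1).$$

*Proof.* The frozen Jacobian $A_i(w)$ on branch $i$ has spectral abscissa $\chi=\rho(w)$ for $i=0$, and $\chi=0$ otherwise. Given $\eta>0$, there is a single $L$ with $\|e^{LA_i(w)}\|\le\frac12e^{L(\chi+\eta)}$ for all these matrices.

Remove slow-time neighborhoods of radius $\eta$ around $0$, $\sigma_1$ and $\sigma_2$. Cut the remaining time into blocks of length $L$. On each block, $A(t)$ is uniformly $o(1)$-close to one $A_i(w)$. So the transition matrix of the block has norm at most $e^{L(\chi+\eta)}$. The removed times contribute a factor $e^{O(\eta)/\varepsilon}$. Multiply these bounds and let $\eta\to0$. ∎

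**Lemma 5.** *Fix a compact arc of a branch $i\in\{+,-\}$ without its knee. There are $\delta_0,\kappa,\omega,C>0$ with the following property. Let $\varepsilon,\delta\le\delta_0$, and let an unforced solution stay over this arc with $|y-y_i(w)|\le\delta$ on $[0,t]$. Call a nonzero vector* slow *if $\varepsilon|p|\le\kappa|q|$. If a variation is slow at time $0$, then $q$ keeps its sign and*

$$|p/q-y_i'(w)|\le C(\delta+\varepsilon+e^{-\omega t}/\varepsilon),\tag{6}$$

$$\Big|\ln\frac{q(t)}{q(0)}-\varepsilon\int_0^tg_i'(w)\,dt\Big|\le C\big(1+(\delta+\varepsilon)\varepsilon t\big).\tag{7}$$

*For two such variations, the ratios $p/q$ differ by at most $Ce^{-\omega t}/\varepsilon$.*

*Proof.* The ratio $P=p/q$ solves $\dot P=BP+b-\varepsilon(g_vP_v+g_w)P$. On the branch, $B=B_i(w)$ is Hurwitz and $B_iy_i'+b=0$. Thus $Y=\varepsilon(P-y_i'(w))$ satisfies

$$\dot Y=B_i(w)Y+O\big((\delta+\varepsilon+|Y|)|Y|\big)+O\big(\varepsilon(\delta+\varepsilon)\big).$$

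Use the Lyapunov function $Y^\top Q(w)Y$, where $B_i^\top Q+QB_i=-\mathrm{Id}$ and $\dot Q=O(\varepsilon)$. For small $\kappa$ and $\delta_0$, it gives

$$|Y(t)|\le C\big(e^{-\omega t}|Y(0)|+\varepsilon(\delta+\varepsilon)\big).$$

So $P$ stays finite, $q$ cannot vanish, and (6) holds. Integrating $\dot q/q=\varepsilon g_i'(w)+O(|Y|+\varepsilon\delta)$ gives (7). The difference $Y_1-Y_2$ solves a linear system with matrix $B_i+O(\delta+\varepsilon+|Y_1|+|Y_2|)$, and the same Lyapunov function gives the last claim. ∎

We take $\delta_0$ smaller than the distance from the arc to the other branches. The next lemma says that a spike converts a slow variation into a time shift.

**Lemma 6.** *Suppose the hypotheses of Lemma 5 hold on the upper branch for $0\le\varepsilon t\le\sigma_0$, with $\sigma_0>0$ fixed. If $\xi$ is slow at time $0$, then*

$$\xi=\theta\,(F(z)+\zeta),\qquad \varepsilon\theta/q(0)\asymp1.$$

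*Here $\theta$ is constant in time, and the variation $\zeta$ is exponentially small in $1/\varepsilon$ for $\varepsilon t$ in compact subsets of $[\sigma_0,\infty)$. For $\varepsilon t$ in compact subsets of $(\sigma_2,\infty)$,*

$$F(z)=\varepsilon g_-(w)\big[(y_-'(w),1)+o(1)\big].\tag{8}$$

*Proof.* At slow time $\sigma_0/2$, the variation $\xi$ is slow by (6). So is $F$, because $\dot y\to0$ while $g$ stays away from zero. Set $\theta=q/\dot w$ at slow time $\sigma_0$. By (7), $\varepsilon\theta/q(0)\asymp1$. By the last claim of Lemma 5, $\zeta$ is exponentially small at that time. No canard follows, so Lemma 4 limits its later growth to $e^{o(1)/\varepsilon}$.

At any fixed slow time after $\sigma_2$ we have $W>w^*$, so $F$ is again slow. Applying (6) from a slightly earlier slow time, with $\delta\to0$, gives (8). ∎

Let $\mathbf u=-(y_-'(w_c),1)$ be the direction of recovery at $z_c$. Its components have signs $(0,+,+,-)$. Call a vector an *advance of size $X$* if it equals

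$$e^{(X+o(1))/\varepsilon}(\mathbf u+o(1)).$$

**Lemma 7.** *Let $z(0^-)\to z_c$, let a single impulse arrive at time $0$, and fix $w_e\in(w_c,w_+)$.*

*(a) Suppose $z$ follows a canard that exits upward at $w_e$. If a variation is an advance of size $X$ at time $0^-$, then it is an advance of size $X+\mathcal A(w_e)$ when $z$ returns to $z_c+o(1)$ after the spike.*

*(b) Suppose $z$ follows a canard beyond $w_e$. Let $\tilde z$ receive the same impulse, and let $\pm(\tilde z-z)(0^-)$ be an advance of size $-\mathcal A(w_e)$. Then $\tilde z$ follows a canard that exits at $w_e$, upward for the plus sign and downward for the minus sign.*

*Proof. Entry.* Fix a small $\delta>0$. Choose $T$ such that the frozen solution from $Jz_c$ is within $\delta/2$ of the saddle for $t\ge T$. Let $t_1$ be the first later time at which $|y-y_0(w)|=\delta$. Then $t_1\to\infty$. If $w(t_1)$ stays away from $w_+$, every limit of $z(t_1+\cdot)$ is one of the two orbits of Lemma 1(a), and Tikhonov's theorem ends the canard.

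Consequently, in (a) we have $\varepsilon t_1\to\sigma_1$, and the limit orbit ascends. In (b), $z$ stays $\delta$-close to the middle branch from time $T$ until a fixed level beyond $w_e$.

Let $\xi$ denote the variation in (a), and $\pm(\tilde z-z)$ in (b). On $[0,T]$, the vector $\xi/|q(0)|$ converges to the frozen variation starting at $\mathbf u$. By Assumption 1, this variation stays in the cone

$$\mathcal K=\{p_s=0,\ p_m\ge0,\ p_v\ge0,\ q\le0\}.$$

*Growth.* Let $\mathbf r(w)$ and $\boldsymbol\ell(w)$ be right and left eigenvectors of $A_0(w)$ for $\rho(w)$, with $\boldsymbol\ell\mathbf r=1$. By the Perron–Frobenius theorem, $\mathbf r$ can be chosen with signs $(0,+,+,0)$, and then $\ell_m,\ell_v>0$. Also $\ell_w=\ell_vf_w/\rho<0$. So $\boldsymbol\ell$ is positive on $\mathcal K\setminus\{0\}$, and $\boldsymbol\ell\xi(T)\ge c|\xi(T)|$ with $c>0$ independent of $\delta$.

Consider times at which $z$ is $\delta$-close to the middle branch and, in (b), $|\xi|\le\delta$. The vector $Y=\xi/(\boldsymbol\ell\xi)-\mathbf r$ satisfies $\boldsymbol\ell Y=0$ and

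$$\dot Y=(A_0-\rho\,\mathrm{Id}-\mathbf r\boldsymbol\ell)Y+O\big((\delta+\varepsilon)(1+|Y|)^2\big).$$

This matrix is Hurwitz, and $|Y(T)|$ is bounded independently of $\delta$. The Lyapunov argument of Lemma 5 gives

$$|Y|\le C(e^{-\omega(t-T)}+\delta+\varepsilon),\qquad \frac{d}{dt}\ln\boldsymbol\ell\xi=\rho(w)+O(\delta+\varepsilon).\tag{9}$$

Since $\varepsilon\,dt=dw/g$, it follows that

$$\varepsilon\ln\frac{|\xi(t)|}{|\xi(0)|}=\mathcal A(w(t))+O(\delta)+o(1).\tag{10}$$

*Exit in (a).* By (9), $p_m\asymp p_v\asymp\boldsymbol\ell\xi$ on $[T',t_1]$ for some fixed $T'$. Put $\Lambda=\boldsymbol\ell\xi(t_1)$. From (5),

$$q(t_1)=e^{O(1)}q(T')+\varepsilon\int_{T'}^{t_1}e^{O(1)}g_vp_v\,dt\asymp\varepsilon\Lambda.$$

Indeed, the integral is positive and of order $\Lambda$ by (9), and the first term is exponentially smaller by (10). Also $p_s(t_1)/\Lambda\to0$, since $p_s$ decays.

On bounded intervals after $t_1$, the pair $(p/\Lambda,\ q/(\varepsilon\Lambda))$ converges to a solution of

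$$\dot{\bar p}=B\bar p,\qquad \dot{\bar q}=g_v\bar p_v$$

along the ascending orbit. Cooperativity keeps $\bar p\ge0$, so $\bar q$ is positive and nondecreasing. Since the orbit tends to a sink, $\bar p\to0$. Thus, a fixed time after $t_1$, the variation is slow, $q\asymp\varepsilon\Lambda$, and Lemma 6 applies with $\theta\asymp\Lambda$.

By (8), at the return to $z_c$ the variation is a positive multiple of $\mathbf u+o(1)$. Its size follows from (10) by letting $\delta\to0$.

*Exit in (b).* Let $t_2$ be the first time at which $|\xi|=\delta$. By (10), $w(t_2)=w_e+O(\delta)+o(1)$. By (9), $\xi$ is exponentially small at earlier slow times, so $\tilde z$ shares the canard of $z$ until then.

The same estimate gives $\int_0^{t_2}|\xi|\,dt=O(1)$, so $q(t_2)=O(\varepsilon)$. Hence $z(t_2)$ and $\tilde z(t_2)$ have the same limiting level. The first tends to the saddle. The second tends to a point at distance $\delta$ from it, strictly above it for the plus sign and strictly below it for the minus sign. This point lies on a frozen orbit that stays in $\mathcal Z$ for all time. Lemma 1(a) identifies that orbit as the ascending or the descending one, respectively. Apply Tikhonov's theorem and let $\delta\to0$. ∎

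**Lemma 8.** *For each $\eta\in(0,\nu)$ there is $R$ such that, for small $\varepsilon$ and all $t\ge0$,*

$$\|D\Phi_t(z)\|\le\exp\Big(\frac{X+\eta}{\varepsilon}-(\nu-\eta)\varepsilon t\Big)$$

*in each of the following cases:*

- *(i) $X=\mathcal A_{\max}$, and $z\in\mathcal Z$ is arbitrary;*
- *(ii) $X=\mathcal A_c$, and $z$ is the state just after an impulse arriving at a time at least $1/\varepsilon$;*
- *(iii) $X=0$, and $z$ is the state just after an impulse preceded by a gap of at least $R/\varepsilon$.*

*Proof.* Take the basis of slow vectors with $q=1$ and with $p$ either zero or a coordinate vector. For small $\delta$, Lemma 5 applied to this basis gives

$$\|D\Phi_t\|\le(C/\varepsilon)e^{-(\nu-\eta)\varepsilon t}\tag{11}$$

along solutions that stay within $\delta$ of $z^*$. Shrink $\delta$ so that the frozen solution from $Jz'$ tends to an upper sink whenever $|z'-z^*|\le\delta$. Choose $R$ by (4).

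For $t\le R/\varepsilon$, Lemmas 2 and 4 bound $\varepsilon\ln\|D\Phi_t\|$ by $o(1)$ plus the integral of $\rho/g_0$ over the levels of the canard. This integral is at most $\mathcal A_{\max}$. In (ii), Lemma 3 shows that a canard must start at a level at least $w_c$, so the integral is at most $\mathcal A_c$. In (iii) there is no canard. After time $R/\varepsilon$, use (11). The factors $C/\varepsilon$ and $e^{\nu R}$ are absorbed by $e^{\eta/\varepsilon}$. ∎

### C. Proofs of the theorems

**Proof of Theorem 1.** Since $\mathcal Z$ is convex, Lemma 8(i) gives IES and the upper bound.

Conversely, any IES constants satisfy $\|D\Phi_t\|\le ke^{-\lambda t}$ on $\mathcal Z$. Applying (7) at the equilibrium gives $\lambda\le(\nu+o(1))\varepsilon$. Fenichel's theorem provides a solution that follows any compact arc of the middle branch without knees. Applying (9) along it with $\xi(0)=\mathbf r$, and enlarging the arc, gives $\varepsilon\ln k\ge\mathcal A_{\max}-o(1)$. ∎

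We prove Theorem 4 next, since it supplies the remaining lower bounds.

**Proof of Theorem 4.** Put $\mathcal A_e=\mathcal A(w_e)$. Let $S=(N-1)\mathcal A_e/(\nu\varepsilon)$ be the length of the silence in slow time. A canard from $w_c$ that exits at $w_e$ returns to $z_c$ after slow time $d_+$ if it exits upward and $d_-$ if it exits downward, where

$$d_-=\int_{w_c}^{w_e}\Big(\frac1{g_0}+\frac1{|g_-|}\Big)dw,\qquad H:=d_+-d_-=\int_{w_e}^{w_+}\Big(\frac1{g_+}+\frac1{|g_-|}\Big)dw>0.$$

Set $\bar d=(d_++d_-)/2$. Fix a small $h\in(0,H/4)$ and put

$$D_\pm=\{d:\ h\le\pm(d-\bar d)\le H\}.$$

Then $d_\pm$ is interior to $D_\pm$.

*Step 1: the first impulse.* Take the Fenichel curve $M$ over a lower arc whose interior contains the levels $[w^*,w_+]$. Let $\gamma(\sigma)$ be the solution on $M$, in slow time, with $w=w_c$ at $\sigma=0$. For $|d-\bar d|\le H$, let $z^d$ be the solution that equals $\gamma(S-d)$ just before the first impulse. We call $z^{\bar d}$ the reference solution.

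At that time, $\partial_dz^d=-F(\gamma(S-d))/\varepsilon$. Apply Lemma 5 to $F$ along $\gamma$, with $\delta=O(\varepsilon)$. It shows that $\partial_dz^d$ has

$$q>0,\qquad p/q=O(1),\qquad \varepsilon\ln q\to-(N-1)\mathcal A_e.$$

The first impulse fires because $\gamma(S-d)\to z^*$. Over any fixed time after it, $q$ changes by a factor $1+o(1)$ and $p/q$ stays bounded. So Lemma 6 applies. When $z^d$ reaches $z_c+o(1)$, after slow time $T_r+o(1)$, the variation $\partial_dz^d$ is an advance of size $-(N-1)\mathcal A_e$.

*Step 2: the remaining impulses.* Fix $w'\in(w_e,w_+)$, and $\eta>0$ with $w^*<w_c-\eta$ and $w_c+\eta<w_e$. Suppose impulse $j-1$ has produced a spike in the reference solution. Try impulse $j$ at the times when the reference descends the lower branch from $w_c+\eta$ to $w_c-\eta$.

The maximum of $w$ over the following slow time $R$ depends continuously on the impulse time. It tends to $w_c+\eta$ at one end of this range and to $w_+$ at the other. Choose a time $\hat t_j$ at which it equals $w'$. By Lemma 2, the resulting solution follows a canard up to $w'$. By Lemma 1(b), its state just before the impulse tends to $z_c$.

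For $j=N$, place the impulse at $\hat t_j$. For $j<N$, place it at $\hat t_j+e^{-\mathcal A_e/\varepsilon}$. By (8), this delay changes the state before the impulse by an advance of size $-\mathcal A_e$. Lemma 7(b), with time measured from the impulse, shows that the reference then exits upward at $w_e$. It spikes and returns to $z_c$, so the construction continues. This fixes the burst, with gaps as in item 1.

*Step 3: amplification.* Initially,

$$|z^d-z^{\bar d}|\le e^{-((N-1)\mathcal A_e-o(1))/\varepsilon}.$$

As long as this difference is at most $\varepsilon$, Lemma 4 applies to it between impulses, and impulses do not increase it. Before the last impulse, the reference makes $N-2$ canards, each with integral $\mathcal A_e$. So the difference is at most $e^{-(\mathcal A_e-o(1))/\varepsilon}$, and it cannot reach $\varepsilon$ before the last impulse.

All the $z^d$ therefore share the itinerary of the reference until then. Apply Lemma 7(a) $N-2$ times. Just before the last impulse, $\partial_dz^d$ is an advance of size $-\mathcal A_e$, uniformly in $d$. Integration in $d$ shows the same for $\pm(z^d-z^{\bar d})$ when $d\in D_\pm$.

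By Lemma 7(b), the last canard of $z^d$ exits at $w_e$, upward for $d\in D_+$ and downward for $d\in D_-$. Hence $z^d=\gamma(0)+o(1)$ at slow time $d_\pm$ after the last impulse.

*Step 4: repetition.* Repeat the burst periodically, with silences of slow length $S$. Let $\mathcal O_\pm$ be the set of states within $\exp(-\varepsilon^{-3/2})$ of $\{\gamma(S-d):d\in D_\pm\}$.

Suppose a solution is in $\mathcal O_\pm$ just before a burst. Over times of order $1/\varepsilon$, differences grow by at most $e^{O(1/\varepsilon)}$. So the solution stays $o(1)$-close to some $z^d$ with $d\in D_\pm$. At slow time $d_\pm$ after the last impulse, its base point is $\gamma(o(1))$. By (3), just before the next burst it is within $e^{-c/\varepsilon^2}$ of $\gamma(S-d_\pm+o(1))$, for some $c>0$. It is therefore in $\mathcal O_\pm$ again. The errors are uniform on $\mathcal O_\pm$, so for small $\varepsilon$ the period map sends each of these sets into itself.

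Start the first burst at slow time $S-\bar d$. Let $U_\pm$ be small fixed neighborhoods in $\mathcal Z$ of $\lim_{\varepsilon\to0}\gamma(\mp2h)$. Their base points are $\gamma(\sigma)$ with $|\sigma\pm2h|\le h$. By (3), solutions from $U_\pm$ are in $\mathcal O_\pm$ just before the first burst.

This proves item 2 and the assertion about $U_+$. For $U_-$, the slice of $\mathcal G$ at the last exit contains no upper sink. By Lemma 1(a), $v\le v_0(w_e)$ on that slice. The same bound holds on the preceding canard and on the lower branch, and (4) covers the rest of the silence. ∎

**Proof of Theorem 2.** Put $N=\lfloor N_0\rfloor$.

*Upper bound.* Let $\tau_a=\bar\tau/\varepsilon^2$ with $\bar\tau>(1-1/N)\mathcal A_c/\nu$. Choose $\eta>0$ with

$$(1-1/N)\mathcal A_c+\eta<(\nu-\eta)\bar\tau.$$

By (2), any $N+1$ consecutive impulses at positive times span at least $(N+1-N_0)\tau_a$. For small $\varepsilon$, one of their $N$ gaps exceeds $R/\varepsilon$. Among the $n$ impulses in $(1/\varepsilon,t]$, at least $n/N-2$ thus fall under Lemma 8(iii), and all fall under Lemma 8(ii).

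We have $\|DJ\|\le1$. The interval $[0,1/\varepsilon]$ contributes a constant factor, and Lemma 8(i) covers the time until the next impulse. So the logarithm of the norm of the derivative of the forced solution map is at most

$$\text{const}+\frac n\varepsilon\big((1-1/N)\mathcal A_c+\eta\big)-(\nu-\eta)\varepsilon t,$$

with a constant independent of $t$ and of the initial state. Since $n\le N_0+\varepsilon^2t/\bar\tau$, this is bounded by a decreasing linear function of $t$. Convexity of $\mathcal Z$ gives IES. Using (ii) for every impulse gives the upper bound $\mathcal A_c/\nu$ for all $N_0$ simultaneously.

*Lower bound.* For $N=1$ there is nothing to prove. For $N\ge2$, take the train of Theorem 4. An interval containing impulses from $j+1$ bursts has length at least $jS/\varepsilon$ and contains at most $(j+1)N$ impulses. So (2) holds with

$$\tau_a=\frac{S}{N\varepsilon}=\Big(1-\frac1N\Big)\frac{\mathcal A(w_e)}{\nu\varepsilon^2}.$$

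Solutions from $U_+$ and $U_-$ do not converge to each other, so the system is not IES. Let $\varepsilon\to0$ and then $w_e\to w_+$. Letting $N\to\infty$ afterwards gives the lower bound for the supremum. ∎

**Proof of Theorem 3 and Corollary 1.** For $N=2$, all gaps of the train in Theorem 4 are at least $(T_r-o(1))/\varepsilon$. This gives the lower bound.

For the upper bound, take $\delta$ and $R$ from the proof of Lemma 8 with $\eta=\nu/2$. We claim that, with $C$ independent of $\varepsilon$,

$$\|D\Phi_t(Jz)\|\le Ce^{-\nu\varepsilon t/2}\qquad\text{for } |z-z^*|\le\delta,\ t\ge(R+1)/\varepsilon.\tag{12}$$

The solution from $Jz$ is near the upper branch after a fixed time, over which $D\Phi_t$ is bounded. At that time, take the basis of slow vectors used for (11). By Lemma 6, each evolves as $\theta(F+\zeta)$, with $|\theta|\le C/\varepsilon$ and with $\zeta$ exponentially small at time $R/\varepsilon$. By (11), the term $\theta\zeta$ satisfies the bound in (12). At time $R/\varepsilon$, the vector $F$ is slow and its $w$-component is $O(\varepsilon)$. So (6) and (7) give $|F|\le C\varepsilon e^{-\nu\varepsilon t/2}$ for $t\ge(R+1)/\varepsilon$. This proves (12).

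Choose $C_1\ge R+1$ with $Ce^{-\nu C_1/4}\le1$, and suppose all gaps are at least $C_1/\varepsilon$. By (4), every impulse after the first finds the state within $\delta$ of $z^*$. By (12), each subsequent gap of length $t$ contributes a factor at most $e^{-\nu\varepsilon t/4}$. Lemma 8(i) covers the initial segments and the final incomplete gap. Hence the system is IES. The corollary is the case of equal gaps. ∎

### D. An example satisfying the assumptions

Take $E_{\rm K}=E_L=0$, $E_{\rm Na}=E_s=1$, $\tau_m=\tau_w=1$, $\varphi_{\rm Na}=m$, $\varphi_{\rm K}=w$, and $(\bar g_L,\bar g_{\rm Na},\bar g_{\rm K})=(0.1,2,1)$. On $[0,1]$, let

$$\mu_m=(v^2+0.008)/2,\qquad \mu_w=0.01+0.98v.$$

Assumption 1 is immediate. We have $I=v(\psi(v)-w)$, where

$$\psi(v)=v-v^2+0.008/v-0.108.$$

The function $\psi$ runs from $+\infty$ to $-0.1$ on $(0,1]$. Its only critical points there are $1/10$ and $(1+\sqrt2)/5$, which give $w_-=0.062$ and $w_+\in(0.15,0.16)$. Since $\psi'\le0.8$, the function $\mu_w-\psi$ is increasing, and it is positive at $v=1/10$. Thus $g_0,g_+>0$ and $w_-<w^*<0.108<w_+$. This verifies Assumption 2.

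Finally, fix $\alpha,\beta>0$ and a level $w\in(w^*,w_+)$. For small $\bar g_s$, an impulse fails at this level. For large $\bar g_s$, it holds $v$ near $1$ long enough to bring $x$ above the saddle, and it fires by the last step of Lemma 3. Both outcomes are open in $\bar g_s$, so some intermediate value leads to the saddle. For that value, the monotonicity in the proof of Lemma 1 gives Assumption 3, with $w_c=w$.
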